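# A short analysis of the Mizuno–Todd–Ye algorithm for monotone complementarity problems in Potra's larger neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Potra analyzed the Mizuno–Todd–Ye method for monotone horizontal linear complementarity problems in two $\delta$-neighborhoods $\mathscr D(\alpha)\subset\mathscr D(\bar\alpha)$ of the central path, with $\bar\alpha^2\le 4\alpha/\sqrt{\alpha^2+2}$ and a starting point in $\mathscr D(\alpha)$. We give a short, self-contained proof of his main theorem, with the same range of parameters and the same lower bound $\chi_n/\sqrt n$ on the stepsize. One estimate for a Newton step covers both the predictor and the corrector. When a strictly complementary solution exists, a few more lines give quadratic convergence of the complementarity gap. A linear program in three variables shows that the iterates themselves can fail to converge for the admissible radii $\alpha=\sqrt{2/3}$, $\bar\alpha=\sqrt2$.

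*Keywords:* Linear complementarity; Interior-point algorithm; Predictor–corrector method

## 1. Introduction

The method of Mizuno, Todd and Ye (MTY) [8] follows the central path by alternating two Newton steps. The predictor reduces the path parameter as far as an outer neighborhood of the path allows, and the corrector returns to an inner neighborhood. For linear programming the method needs $O(\sqrt nL)$ iterations [8], and its duality gap converges quadratically [13]. Ji, Potra and Huang [5] extended it to the monotone linear complementarity problem (LCP). Ye and Anstreicher [12] proved quadratic convergence in that setting when a strictly complementary solution exists.

These results use small $l_2$-neighborhoods. Neighborhoods defined by the proximity measure $\delta$ of Section 2 were used for linear programming in [11]. Potra [9] treated the monotone LCP in such neighborhoods, with any outer radius below $(\sqrt{17}-1)^{1/2}\approx1.767$. His main result [9, Theorem 4.5] bounds the stepsize below by an explicit quantity $\chi_n/\sqrt n$, where $\lim\chi_n>1.08$ for suitable radii. Illés and Nagy [3] generalized his approach to $P_*(\kappa)$-matrices. A simple recent analysis for that class is given in [6, Section 4.2], but it uses a small $l_2$-neighborhood and does not yield Potra's constants.

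The proof in [9] passes through eight preliminary statements and a separate calculation for the corrector. We show that one lemma and two one-line observations suffice. Each of the two steps is a full Newton step toward a prescribed vector of complementarity products. The predictor aims at a multiple of the current products, and the corrector at a multiple of the all-ones vector. Lemma 3.1 bounds the proximity after such a step in terms of the proximity of the target, and the same argument gives strict feasibility. This removes the study of the line-search function, the separate corrector estimate, and the lemmas comparing the gap with the path parameter. The stepsize bound and, under strict complementarity, quadratic convergence then follow from a single inequality, (4.3). No result from the interior-point literature is assumed.

Several ingredients are borrowed. Viewing Newton steps as aimed at targets is the idea of target-following methods [4,7]. Inequality (3.1) is standard [8,9], as is the sign argument for positivity. The secant estimate in Lemma 3.1 is the one Potra uses for the predictor [9, Proposition 4.2]. Our observation is that, once stated for an arbitrary target, it gives the whole theorem with no loss in the constants. In Section 5 we use the exchange of variables of [1] and compare the Newton point with a nearby solution, a familiar device in superlinear convergence proofs (see, e.g., [10]).

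Theorem 5.2 of [9] also asserts, by reference to [1], that under strict complementarity the iterates converge to the analytic center of the solution set. This is not part of the main theorem, and we do not prove it: Proposition 5.3 shows that it fails for one admissible pair of radii.

*Conventions.* Products, quotients, square roots and inequalities of vectors are componentwise. The all-ones vector is $e$, and $\|\cdot\|$ is the Euclidean norm. We write points as $z=(x,s)$ and directions as $w=(u,v)$, and we put $\mu(z)=x^Ts/n$.

## 2. The Mizuno–Todd–Ye predictor–corrector method

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal LCP (HLCP) is the system
$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0. \tag{2.1}$$
We always assume that it is *monotone*, that is, $u^Tv\ge0$ whenever $Qu+Rv=0$. It is *skew-symmetric* if $u^Tv=0$ for all such pairs. Let $\mathscr F^0=\{z>0:Qx+Rs=b\}$.

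For $r>0$ put $\psi(r)=r+1/r-2\ge0$, and for a positive vector $p$ put $\Psi(p)=\sum_i\psi(p_i)$. The proximity measure and its neighborhoods are
$$\delta(z,\tau)=\left\|\sqrt{\frac{\tau}{xs}}-\sqrt{\frac{xs}{\tau}}\right\|=\sqrt{\Psi(xs/\tau)},$$
$$\mathscr D(\beta)=\{(z,\tau):z\in\mathscr F^0,\ \tau>0,\ \delta(z,\tau)\le\beta\}.$$
For $\beta\ge0$ the roots of $\psi(r)=\beta^2$ are $m(\beta)$ and $1/m(\beta)$, where
$$m(\beta)=1+\beta^2/2+\sqrt{\beta^2+\beta^4/4}.$$
Since every term of $\Psi$ is nonnegative,
$$\Psi(p)\le\beta^2\quad\text{implies}\quad 1/m(\beta)\le p\le m(\beta). \tag{2.2}$$

Both search directions come from systems of the form
$$su+xv=a,\qquad Qu+Rv=0, \tag{2.3}$$
with $z>0$. For $a=0$ we have $0\le u^Tv=-\sum_i s_iu_i^2/x_i$, so $u=v=0$. Hence (2.3) has a unique solution for every $a$.

The radii are any numbers satisfying
$$0<\alpha<\bar\alpha,\qquad \frac{\bar\alpha^2}{4}\le\frac{\alpha}{\sqrt{\alpha^2+2}}. \tag{2.4}$$
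This is condition (2.13) of [9].

**Algorithm 1 (MTY).** Let $(z^0,\tau_0)\in\mathscr D(\alpha)$, where $\tau_0=\mu(z^0)$. For $k=0,1,\dots$ do the following.

*Predictor.* Let $w^k$ solve (2.3) at $z^k$ with $a=-x^ks^k$. Let $\theta_k$ be the supremum of the numbers $\check\theta\in[0,1)$ such that
$$(z^k+\theta w^k,(1-\theta)\tau_k)\in\mathscr D(\bar\alpha)\quad\text{for all }\theta\in[0,\check\theta].$$
Set $\bar z^k=z^k+\theta_kw^k$ and $\tau_{k+1}=(1-\theta_k)\tau_k$. If $\theta_k=1$, stop.

*Corrector.* Let $\bar w^k$ solve (2.3) at $\bar z^k$ with $a=\tau_{k+1}e-\bar x^k\bar s^k$. Set $z^{k+1}=\bar z^k+\bar w^k$.

Suppose that $(z^k,\tau_k)\in\mathscr D(\alpha)$. Letting $\theta$ tend to $\theta_k$ and using (2.2), we get $\bar z^k\ge0$ and
$$\tau_{k+1}/m(\bar\alpha)\le\bar x^k\bar s^k\le m(\bar\alpha)\tau_{k+1}.$$
Thus, if the algorithm stops, $\bar z^k$ solves (2.1). Otherwise $\bar z^k\in\mathscr F^0$, the supremum is attained, and continuity and maximality give
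$$\delta(\bar z^k,\tau_{k+1})=\bar\alpha. \tag{2.5}$$

## 3. A technical result

We measure the second-order error of a direction by
$$\omega(w)=\sum_{i=1}^n\max\{u_iv_i,0\}.$$
Since $4(s_iu_i)(x_iv_i)\le(s_iu_i+x_iv_i)^2$, the solution of (2.3) satisfies
$$\omega(w)\le\tfrac14\left\|a/\sqrt{xs}\right\|^2. \tag{3.1}$$
For $m\ge1$ and $0\le t<1/m$ define
$$H(m,t)=\frac{m^2}{1-mt}-\frac1{m(m+t)},$$
which is increasing in $t$. The next lemma describes a full Newton step toward the target $xs=\sigma p$.

**Lemma 3.1.** *Let $z\in\mathscr F^0$, $\sigma>0$, $p>0$ and $\Psi(p)\le\beta^2$, and put $m=m(\beta)$. Let $w$ solve (2.3) with $a=\sigma p-xs$. If $\omega(w)\le\sigma t$ for some $t\in[0,1/m)$, then $z+w\in\mathscr F^0$ and*
$$\delta^2(z+w,\sigma)\le\beta^2+tH(m,t).$$

**Proof.** Put $y=uv/\sigma$. The positive entries of $y$ sum to at most $t$. Monotonicity gives $\sum_iy_i\ge0$, so the negative entries sum to at least $-t$. By (2.2) we then have $0<1/m-t\le p+y\le m+t$. The first equation in (2.3) gives
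$$(x+u)(s+v)=\sigma(p+y)>0,\qquad s(x+u)+x(s+v)=xs+\sigma p>0. \tag{3.2}$$
The first relation shows that $x_i+u_i$ and $s_i+v_i$ have the same sign, and the second that this sign is positive. Hence $z+w\in\mathscr F^0$. Moreover,
$$\delta^2(z+w,\sigma)=\Psi(p+y)=\Psi(p)+\sum_iy_i\left(1-\frac1{p_i(p_i+y_i)}\right).$$
Each fraction in the sum lies between $A=1/(m(m+t))\le1$ and $B=m^2/(1-mt)\ge1$. The terms with $y_i>0$ therefore contribute at most $t(1-A)$, and the others at most $t(B-1)$. These bounds add up to $t(B-A)=tH(m,t)$. □

## 4. Polynomial complexity

From now on $m=m(\alpha)$. Define
$$h=H\!\left(m,\frac3{8m}\right)=\frac{8(m^2+1)(8m^2-5)}{15+40m^2},\qquad \gamma=\min\left\{\frac{\bar\alpha^2-\alpha^2}{h},\frac3{8m}\right\}. \tag{4.1}$$
Let $c_n=1$ if the HLCP is skew-symmetric and $c_n=m(\alpha/n)$ otherwise, and put
$$\chi_n=\frac{2}{\sqrt{1/n}+\sqrt{1/n+c_n/\gamma}}. \tag{4.2}$$
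These are exactly the constants of [9, (4.12)–(4.15)]. There $\chi_n$ is written as $2\sqrt{\gamma/c_n}\,g(4\gamma/(nc_n))$, where $g(\varphi)=2/(\sqrt{\varphi+4}+\sqrt\varphi)$.

**Theorem 4.1** (Potra [9, Theorem 4.5]). *Let the HLCP be monotone and let $\alpha,\bar\alpha$ satisfy (2.4). Then Algorithm 1 is well defined. At every iteration $k$ at which it does not stop with an exact solution,*

(i) $(z^k,\tau_k)\in\mathscr D(\alpha)$ *and* $(\bar z^k,\tau_{k+1})\in\mathscr D(\bar\alpha)$;

(ii) $\tau_{k+1}=(1-\theta_k)\tau_k$;

(iii) $1\le\mu(z^k)/\tau_k\le c_n$;

(iv) $\theta_k\ge\chi_n/\sqrt n$, *where* $\chi_1\le\chi_2\le\cdots$ *and* $\chi_n\to2\sqrt\gamma$.

**Proof.** Part (ii) is a definition. The assertions about the sequence $\{\chi_n\}$ follow from (4.2), because $c_n$ is nonincreasing and tends to 1. The first half of (i) and part (iii) hold for $k=0$. Assume that they hold for $k$ and that $\theta_k<1$. The second half of (i) then follows from (2.5).

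*Predictor.* Put $p=x^ks^k/\tau_k$. For $0\le\theta<1$, the vector $\theta w^k$ solves (2.3) with $a=(1-\theta)\tau_kp-x^ks^k$. We use Lemma 3.1 with $\sigma=(1-\theta)\tau_k$, $\beta=\alpha$ and $t=\gamma$. By (4.1),
$$\alpha^2+\gamma H(m,\gamma)\le\alpha^2+\gamma h\le\bar\alpha^2,$$
so $(z^k+\theta w^k,(1-\theta)\tau_k)\in\mathscr D(\bar\alpha)$ whenever $\theta^2\omega(w^k)\le\gamma(1-\theta)\tau_k$. If this last inequality held strictly at $\theta_k$, it would hold on an interval $[0,\theta']$ with $\theta'>\theta_k$, contrary to the definition of $\theta_k$. Therefore
$$\gamma(1-\theta_k)\tau_k\le\theta_k^2\,\omega(w^k). \tag{4.3}$$
By (3.1) and (iii), $\omega(w^k)\le n\mu(z^k)/4\le nc_n\tau_k/4$. Substituting in (4.3) gives $(2-\theta_k)^2\le(1+nc_n/\gamma)\theta_k^2$, that is,
$$\theta_k\ge\frac2{1+\sqrt{1+nc_n/\gamma}}=\frac{\chi_n}{\sqrt n}.$$

*Corrector.* Put $t=\alpha/\sqrt{\alpha^2+2}<1$. By (3.1), (2.5) and (2.4),
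$$\omega(\bar w^k)\le\tau_{k+1}\bar\alpha^2/4\le\tau_{k+1}t.$$
Lemma 3.1 with $\sigma=\tau_{k+1}$, $p=e$ and $\beta=0$ gives $z^{k+1}\in\mathscr F^0$ and
$$\delta^2(z^{k+1},\tau_{k+1})\le tH(1,t)=\frac{2t^2}{1-t^2}=\alpha^2.$$
Averaging the first identity in (3.2), we obtain
$$\frac{\mu(z^{k+1})}{\tau_{k+1}}=1+\frac{(\bar u^k)^T\bar v^k}{n\tau_{k+1}}.$$
The last term vanishes in the skew-symmetric case. In general it lies in $[0,t/n]$, and $1+t/n\le1+\alpha/n\le m(\alpha/n)$. This proves (iii) for $k+1$ and completes the induction. □

The theorem gives $\mu(z^k)\le c_n\tau_0\exp(-k\chi_n/\sqrt n)$. Hence, for $0<\varepsilon<\tau_0$, a feasible point with $\mu\le\varepsilon$ is found within $\lceil(\sqrt n/\chi_n)\ln(c_n\tau_0/\varepsilon)\rceil$ iterations. For fixed radii this is the $O(\sqrt nL)$ bound, with $L=1+\ln(\tau_0/\varepsilon)$.

For $\alpha=1/4$ and $\bar\alpha=5/6$ we have $m=(33+\sqrt{65})/32$ and $\gamma=12/(33+\sqrt{65})$. Formula (4.2) then gives $\chi_{400}>1.05$, $\chi_{9000}>1.075$ and $2\sqrt\gamma>1.08$, as in [9].

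In the monotone case, [9] derives (iii) from its Corollary 3.3, which yields only the weaker bounds $1/m(\alpha/\sqrt n)\le\mu(z^k)/\tau_k\le m(\alpha/\sqrt n)$. Reading $\mu$ directly from the corrector equation proves (iii) as stated.

## 5. Quadratic convergence

A solution $z^*$ of (2.1) is *strictly complementary* if $x^*+s^*>0$. In view of (4.3), quadratic convergence only requires $\omega(w^k)=O(\tau_k^2)$. This estimate is due to Ye and Anstreicher [12] and is quoted without proof in [9]. Here is a direct argument.

**Lemma 5.1.** *Suppose that the monotone HLCP has a strictly complementary solution. Then there is a constant $C$ such that, for every $(z,\tau)\in\mathscr D(\alpha)$, the solution $w$ of (2.3) with $a=-xs$ satisfies $\omega(w)\le C\tau^2$.*

**Proof.** Fix a strictly complementary solution $z^*$. Whenever $s_i^*>0$, exchange $x_i$ with $s_i$ and exchange the $i$th columns of $Q$ and $R$. This preserves monotonicity, $\delta$ and $\omega$, so we may assume that $x^*>0$ and $s^*=0$. The constants implied below do not depend on $(z,\tau)$.

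Monotonicity applied to $z-z^*$, together with (2.2), gives $s^Tx^*\le x^Ts\le nm\tau$. Hence
$$s=O(\tau),\qquad 1/x\le ms/\tau=O(1).$$
The vector $Rs=Q(x^*-x)$ lies in the range of $Q$. Thus $d=-Q^\dagger Rs$, where $Q^\dagger$ is the pseudoinverse, satisfies $Qd+Rs=0$ and $d=O(\tau)$.

Now apply monotonicity to $(u+d,v+s)$. With $D=\operatorname{diag}(\sqrt{s/x})$ we have $v+s=-D^2u$, so $(Du+Dd)^TDu\le0$. The Cauchy–Schwarz inequality gives
$$\|Du\|\le\|Dd\|=O(\tau^{3/2}).$$
Finally, $u_iv_i=-s_iu_i-s_iu_i^2/x_i\le s_i|u_i|$, and so
$$\omega(w)\le\sum_is_i|u_i|\le\sqrt{x^Ts}\,\|Du\|=O(\tau^2).\qquad\square$$

**Theorem 5.2.** *Suppose that the monotone HLCP has a strictly complementary solution and that (2.4) holds. Then either Algorithm 1 stops at a solution, or $\tau_k$ and $\mu(z^k)$ tend to zero with*
$$1-\theta_k=O(\tau_k),\qquad\tau_{k+1}=O(\tau_k^2),\qquad\mu(z^{k+1})=O(\mu(z^k)^2).$$

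**Proof.** Convergence to zero follows from Theorem 4.1. Inequality (4.3) and Lemma 5.1 give $1-\theta_k\le C\tau_k/\gamma$. Parts (ii) and (iii) of Theorem 4.1 give the other two estimates. □

For linear programming, the iterates of the original MTY method converge to the analytic center of the solution set [2]; see also [1]. The following example, which is not used above, shows that this property does not extend to the whole range (2.4). The corrector overshoots the center of the optimal face.

**Proposition 5.3.** *Consider the HLCP with linear equations*
$$x_1+x_2+x_3=2,\qquad s_1=s_2=s_3-1,$$
*which expresses optimality for $\min\{x_3:e^Tx=2,\ x\ge0\}$ and has the strictly complementary solution $x=(1,1,0)$, $s=(0,0,1)$. Let*
$$\alpha^2=2/3,\qquad\bar\alpha^2=2,\qquad x^0=(1,\tfrac12,\tfrac12),\qquad s^0=(1,1,2).$$
*Then Algorithm 1 does not stop, and neither $\{z^k\}$ nor $\{\bar z^k\}$ converges.*

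**Proof.** Condition (2.4) holds, and $\delta^2(z^0,\mu(z^0))=1/3$. Every direction has $e^Tu=0$ and $v=\nu e$ for a scalar $\nu$, so the problem is skew-symmetric. The entries of $p=xs/\tau$ sum to 3 at every iterate, by Theorem 4.1(iii). The same holds at the predicted points, where $\bar p=p+\theta^2uv/((1-\theta)\tau)$. At all these points we can write
$$p=(P(1+\rho),\,P(1-\rho),\,3-2P),\qquad\rho=\frac{x_1-x_2}{x_1+x_2},\qquad0<P<\frac32,$$
and then
$$\delta^2+3=G(P,\rho):=\frac2{P(1-\rho^2)}+\frac1{3-2P}.$$

*Predictor.* Summing the equations $x_i+u_i=-\nu x_i/s_i$ gives $\nu=-2/\sum_i(x_i/s_i)<-s_1$. The full step is therefore infeasible, and the algorithm does not stop. Also $u_1/x_1=u_2/x_2>0$. Hence $\rho$ is unchanged, and $\bar P<P$ because $u_1v_1$ and $u_2v_2$ are negative.

We have $G(P,\rho)\le11/3$, and $G(\bar P,\rho)=5$ by (2.5). If $\bar P\ge1$, then $P/\bar P<3/2$ and $0<3-2P<1$, which gives the contradiction
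$$5=G(\bar P,\rho)<\frac32G(P,\rho)-\frac1{2(3-2P)}<5.$$
Thus $\bar P<1$.

*Corrector.* Write $\bar\tau=(1-\theta)\tau$. The new point satisfies $x_i^+=(\bar\tau-\bar\nu\bar x_i)/\bar s_i$. Since $e^Tx^+=e^T\bar x$,
$$\bar\nu\sum_i\frac{\bar x_i}{\bar s_i}=\bar\tau\sum_i\frac{1-\bar p_i}{\bar s_i}=2\bar\tau(1-\bar P)\left(\frac1{\bar s_1}-\frac1{\bar s_3}\right)>0.$$
Hence $\lambda:=\bar\nu/\bar s_1>0$, and
$$x_1^+-x_2^+=-\lambda(\bar x_1-\bar x_2),\qquad x_1^++x_2^+=(1/\bar P-\lambda)(\bar x_1+\bar x_2). \tag{5.1}$$
As $\rho_0=1/3$, the numbers $\rho_k$ are nonzero and alternate in sign.

Along both sequences $x_3\le x_3s_3\le3\tau\to0$, so $x_1+x_2\to2$. By (5.1), $1/\bar P_k-\lambda_k\to1$. If either sequence converged, $\rho_k$ would converge, and its limit would be 0 because its sign alternates. Then $\bar P_k$ would tend to the only root of $G(P,0)=5$ in $(0,1]$, namely $P_*=(9-\sqrt{21})/10<1/2$. By (5.1),
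$$|\rho_{k+1}/\rho_k|\to1/P_*-1>1,$$
which is impossible for a nonzero sequence tending to zero. □

The example does not address convergence of the iterates for smaller radii, such as $\alpha=1/4$ and $\bar\alpha=5/6$.
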